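\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ee}{\mathbb E}
\newcommand{\Ic}{I_{\mathrm c}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\sC}{\mathsf C}
\newcommand{\sS}{\mathsf S}
\newcommand{\sL}{\mathsf L}
\allowdisplaybreaks[1]
\title{\textbf{Entanglement transmission, distillation,\\ and state redistribution with polynomial-size\\ circuits and nearly square-root overhead}}
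\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
How much of the performance of a random quantum code survives when the encoder and decoder must be small circuits? Fix a finite-dimensional channel with a pure reference--input state, or a shared state, and fix $\alpha>0$. For all large $n$ and every integer $1\le t\le n$, we show that $n$ uses or copies suffice to transmit, or distill with one-way communication, $n\Ic-n^\alpha\sqrt{nt}$ ebits with infidelity at most $2^{-t}$ and polynomially many gates. Here $\Ic$ is the coherent information, and no initial entanglement is needed. For a dephasing channel and $3\le t\le cn$, with a constant $c>0$, every code loses order $\sqrt{nt}$. We obtain the same overhead for entanglement-assisted communication and, with $O(n)$ borrowed ebits, for both resources in quantum state redistribution. The codes are pruned trees of large Clifford kernels with Reed--Solomon codes at the leaves. They are decoded by a polynomial-size implementation of Petz recovery on the tree. The results assert the existence of circuits, and the degree of the polynomial depends on $\alpha$ and on the fixed resource.
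\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Background and motivation}
Must two laboratories give up finite-blocklength performance in order to decode efficiently? Coherent information is an achievable rate for quantum communication~\cite{Devetak} and for one-way entanglement distillation~\cite{DW}, and random codes approach it quickly~\cite{BDL,TBR}. Can and Wilde~\cite{CW} recently combined random subspaces, the Petz decoder, and binary hypothesis testing to obtain, at fixed infidelity $\varepsilon$ and positive information variance $V_{\mathrm c}$, the yield
\begin{equation}\label{eq:CW}
 \log m\ge n\Ic+\sqrt{nV_{\mathrm c}}\,\Phi^{-1}(\varepsilon)-\tfrac12\log n-O(1).
\end{equation}
Cheng gives a related discrimination approach~\cite{Cheng}. For small $\varepsilon=2^{-t}$, the Gaussian term in \eqref{eq:CW} is a loss of order $\sqrt{nt}$. Can and Wilde leave efficient implementation open and suggest structured codes as a possible route. General-purpose circuits for the Petz map~\cite{GLMQW} have a cost governed by dimensions and small eigenvalues, which is typically exponential in $n$. Restricting them to blocks of logarithmic length guarantees only a loss of $n/\poly(\log n)$.

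For classical channels, much more is known. Polar codes~\cite{Arikan} with large kernels lose only $n^{1/2+\alpha}$ bits, first shown for the erasure channel~\cite{FHMV} and then for binary-input symmetric channels~\cite{GRY}. Wang and Duursma obtained the full tradeoff between the exponents of the gap and of the logarithmic error for discrete memoryless channels~\cite{WD}.

Quantum polar codes have efficient decoders for Pauli and erasure channels~\cite{RDR,RSDR}. The constructions for arbitrary channels in~\cite{RW,DGMS} establish rates without efficient decoders in that generality. Quantum message passing handles pure-state structure~\cite{PR}, and Mandal, Piveteau, Pfister, and Renes use it to attain the coherent information efficiently for a class that includes truncated pure-loss channels~\cite{MPPR}. We know of no earlier construction that combines polynomial-size circuits with a nearly square-root loss for general quantum channels.

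\subsection{Summary of results}
Theorem~\ref{thm:main} supplies this combination for every fixed finite-dimensional resource. For each $\alpha>0$, all large $n$, and all integers $1\le t\le n$, circuits of size polynomial in $n$ achieve
\begin{equation}\label{eq:intro}
 \log m\ge n\Ic-n^\alpha\sqrt{nt},\qquad \varepsilon\le2^{-t},
\end{equation}
in the three tasks of~\cite{CW}: entanglement generation, entanglement transmission, and one-way distillation. The reference marginal is arbitrary. In particular, whenever $\beta,\gamma>0$ and $\beta+2\gamma<1$, infidelity $2^{-n^\beta}$ and a gap $n^{-\gamma}$ to the coherent information are simultaneously achievable at polynomial cost. Section~\ref{sec:scope} shows that no code for a particular dephasing channel achieves a pair with $\beta+2\gamma>1$.

The same construction attains the entanglement-assisted rate~\cite{BSST}. It also attains the optimal qubit and net ebit rates of state redistribution~\cite{DY}, if the parties may borrow $O(n)$ ebits. The overhead is again $n^\alpha\sqrt{nt}$.

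The proof has three ingredients.
\begin{enumerate}
\item A random Clifford unitary on $\ell$ qubits leaves only about $\sqrt\ell$ of them unpolarized, whatever the dimension of the side information (Lemma~\ref{lem:kernel}). Two-qubit Clifford kernels were introduced in~\cite{DGMS}. The use of large random kernels and of a small power as a potential follows~\cite{FHMV,GRY,WD}.
\item The Petz decoder for one qubit of the resulting tree has a polynomial-size circuit at inverse-polynomial accuracy (Theorem~\ref{thm:tree}).
\item We stop each branch once it has polarized, as in pruned classical polar codes~\cite{WDprune}, and protect each leaf by its own outer code. A tree cut off at blocklength $n/t$ then has about $\sqrt{n/t}$ leaves. Each spends $O(t\log n)$ qubits to turn inverse-polynomial accuracy into error $2^{-t}$. The product of these two numbers explains \eqref{eq:intro}.
\end{enumerate}
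One tree polarizes the receiver's information in the forward order and the sender's information in the backward order. This symmetry gives both state redistribution and efficient encoders for arbitrary inputs.

\subsection{Paper organization}
Section~\ref{sec:tools} fixes the tasks and recalls two tools. Section~\ref{sec:main} states the coding theorem and proves it using Theorem~\ref{thm:tree}, whose proof occupies Section~\ref{sec:tree}. Section~\ref{sec:scope} gives the dephasing example and the limitations of the result, and Section~\ref{sec:conclusion} concludes. The appendices prove a lemma on rational matrix expressions and construct a low-rate auxiliary code.

\section{Operational setting and tools}\label{sec:tools}
\subsection{Notation}
All spaces are finite dimensional, and logarithms have base two. The operator, trace, and Hilbert--Schmidt norms are $\norm X$, $\norm X_1$, and $\norm X_2$, and $|X|\coloneqq(X^\dagger X)^{1/2}$. We use the usual entropic notation and put $\Ic\coloneqq-H(A|B)$.

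Systems are padded to consist of qubits. We write $|L|$ for the number of qubits in a register $L$, and $\Phi_{KK'}$ for a product of ebits between registers of equal size. The fixed system $A$ has $b\ge1$ qubits. Circuits use one- and two-qubit gates, ancillas in the state $\ket0$, computational-basis measurements, and discarding. Implied constants and degrees of polynomials may depend on $\alpha$ and on the resource, but never on $n$ or $t$.

\subsection{Coding tasks}
In every task the target is a pure state, and the infidelity is one minus the overlap of the output with it.

\emph{Entanglement transmission.} Alice encodes one share of a maximally entangled state of Schmidt rank $m$, sends the result through $\cN^{\otimes n}$, and Bob decodes. No other communication or shared resource is allowed. Such a code is in particular an entanglement generation code. In the \emph{entanglement-assisted} version, the parties also start with ebits.

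\emph{One-way distillation.} The parties turn $\rho_{AB}^{\otimes n}$ into a maximally entangled state of Schmidt rank $m$ by local operations and classical messages from Alice to Bob.

\emph{State redistribution.} For a pure state $\psi_{ACBR}$, Alice holds $A^nC^n$, Bob holds $B^n$, and they share $e_{\rm in}$ ebits. Alice sends qubits to Bob. The target is $\psi^{\otimes n}$ with $A^n$ in Bob's laboratory, together with $e_{\rm out}$ shared ebits.

\subsection{The Petz decoder as a polar decomposition}
Let $\psi_{AYZ}$ be pure, where for now $A$ is one qubit. Measure its correlation with $Y$ by
\begin{equation}
 g(A|Y)\coloneqq\max_{P\in\{\sigma_x,\sigma_y,\sigma_z\}}\norm{\Tr_A[P_A\psi_{AY}]}_1\in[0,1].
\end{equation}
Write $\ket\psi=\sum_{a,z}\ket{az}_{AZ}\otimes\Psi\ket{az}$, where $\Psi$ maps a copy $\widehat A\widehat Z$ of $AZ$ to $Y$. We append zero rows and columns to make $\Psi$ square. Then $\norm\Psi_2=1$ and $|\Psi|^2=\psi_{AZ}^{\top}$.

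Let $\Psi=V|\Psi|$ be the polar decomposition. Applying $V^\dagger$ and discarding $\widehat Z$ is a map whose adjoint sends $\ket i\bra j$ to $\psi_Y^{-1/2}\bra i\psi_{AY}\ket j\psi_Y^{-1/2}$. This is the Petz decoder of~\cite{CW} on the support of $\psi_Y$. The polar description is also used in~\cite{ZX}.

\begin{lemma}[Weak correlation and recovery]\label{lem:petz}
Suppose $g(A|Z)\le\delta$. Then $H(A|Z)=-H(A|Y)\ge1-O(\sqrt\delta)$, with a universal constant. If a unitary $U$ satisfies
\begin{equation}\label{eq:polar}
 \norm{U(\Psi\otimes\ket0)-|\Psi|\otimes\ket0}_2\le\eta,
\end{equation}
then applying $U$ to $Y$ and ancillas produces a vector within $\eta+\sqrt{3\delta}$ of $\ket\Phi_{A\widehat A}\otimes\ket\chi$ for a unit vector $\ket\chi$.
\end{lemma}
\begin{proof}
Expanding in Pauli operators gives $\norm{\psi_{AZ}-\frac12I\otimes\psi_Z}_1\le3\delta$. The first claim follows from the Alicki--Fannes inequality~\cite{AF}, which depends only on $\dim A$. The Powers--St\o rmer inequality $\norm{\sqrt\rho-\sqrt\sigma}_2^2\le\norm{\rho-\sigma}_1$~\cite{PS} puts $|\Psi|$ within $\sqrt{3\delta}$ of $(\frac12I\otimes\psi_Z^\top)^{1/2}$. The latter matrix corresponds to a vector of the stated product form.
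\end{proof}

\subsection{The outer code}
\begin{lemma}[Quantum Reed--Solomon codes~\cite{GGB}]\label{lem:RS}
For $M\le n^2$, a polynomial-size Clifford circuit $W$ splits $M$ qubits into registers $L$ and $S$, with $|S|=O(t\log n)$, and has the following property. If $P$ is a Pauli operator of weight at most $t$ and $WPW^\dagger=P_L\otimes P_S$, then a polynomial-size circuit computes $P_L$, up to a phase, from the bit-flip part of $P_S$.
\end{lemma}
Concretely, group the qubits into symbols of $\lceil2\log n\rceil+1$ qubits. Take the CSS code of two nested Reed--Solomon codes with $2t$ check symbols of each type, and let $W$ invert its encoder. Leftover qubits go into $S$. If there are at most $4t$ symbols, $L$ is empty.

We set $\varepsilon_0\coloneqq n^{-3}2^{-t}$ and note that, for $n\ge2$,
\begin{equation}\label{eq:tail}
 \sum_{w>t}\binom Mw\eta^w\le2n^{-3(t+1)}\le\varepsilon_0
 \qquad\text{whenever }M\eta\le n^{-3}.
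\end{equation}

\section{Coding theorem and proof}\label{sec:main}
\begin{theorem}[Polynomial-size protocols with nearly square-root overhead]\label{thm:main}
Fix $\alpha>0$ and one of the finite-dimensional resources below. There are constants $c$ and $n_0$ such that, for all $n\ge n_0$ and all integers $1\le t\le n$, the following protocols exist with infidelity at most $2^{-t}$ and at most $n^c$ gates.
\begin{enumerate}
\item[(a)] For a state $\rho_{AB}$, a one-way distillation protocol on $n$ copies with
\begin{equation}\label{eq:main}
 \log m\ge n\Ic(A\rangle B)_\rho-n^\alpha\sqrt{nt}.
\end{equation}
\item[(b)] For a channel $\cN\colon A'\to B$, a pure state $\phi_{AA'}$, and $\rho\coloneqq(\operatorname{id}\otimes\cN)(\phi)$, an unassisted entanglement transmission code for $\cN^{\otimes n}$ satisfying \eqref{eq:main}.
\item[(c)] In the setting of (b), a code assisted by $O(n)$ ebits with $\log m\ge\frac n2I(A;B)_\rho-n^\alpha\sqrt{nt}$.
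\item[(d)] For a pure state $\psi_{ACBR}$, a redistribution protocol on $n$ copies that sends at most $\frac n2I(A;R|B)+n^\alpha\sqrt{nt}$ qubits and has
\begin{equation}
 e_{\rm in}\le bn,\qquad e_{\rm in}-e_{\rm out}\le\tfrac n2\bigl[I(A;C)-I(A;B)\bigr]+n^\alpha\sqrt{nt}.
\end{equation}
\end{enumerate}
\end{theorem}

We first analyze one kernel and state the circuit bound for Petz recovery. These combine into a decomposition of a block, Proposition~\ref{prop:block}, from which all four protocols are assembled. We may assume $\alpha\le1$.

\subsection{Polarization by one Clifford kernel}
Take $\ell$ copies of a pure state $\psi_{AYZ}$ with $A$ a qubit. Apply a Clifford unitary $G$ to the $\ell$ qubits, and call its outputs $A_1,\dots,A_\ell$. The $i$th \emph{child} $\psi^{(i)}$ is the resulting state with the three parts
\begin{equation}\label{eq:child}
 A_i,\qquad Y^\ell A_1\cdots A_{i-1},\qquad Z^\ell A_{i+1}\cdots A_\ell.
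\end{equation}
For $0<a<1$, define the potential $\Theta(\psi)\coloneqq\min\{g(A|Y),g(A|Z)\}^a$.

\begin{lemma}[One kernel]\label{lem:kernel}
For every $a\in(0,1)$ there is $\ell\ge2$, depending only on $a$, such that for every $\psi$ and uniformly random Clifford $G$,
\begin{equation}
 \ee_G\sum_{i=1}^\ell\Theta(\psi^{(i)})\le\ell^{1/2+2a}\,\Theta(\psi).
\end{equation}
\end{lemma}
\begin{proof}
Put $\omega\coloneqq\psi_{AY}^{\otimes\ell}$, $g\coloneqq g(A|Y)$, and $H\coloneqq H(A|Y)$. For an operator $\xi$ on $A^\ell Y^\ell$ and a Pauli string $R$, write $\xi[R]\coloneqq\Tr_{A^\ell}[R\xi]$. Expanding the first $i-1$ outputs in Pauli strings $R$ gives
\begin{equation}\label{eq:expansion}
 T_{i,P}(\xi)\coloneqq\Tr_{A_i\cdots A_\ell}[P_{A_i}G\xi G^\dagger]
 =2^{1-i}\sum_RR\otimes\xi\bigl[G^\dagger(R\otimes P\otimes I)G\bigr].
\end{equation}
The correlation of the $i$th child with its second part is $g_i=\max_P\norm{T_{i,P}(\omega)}_1$.

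There are $3\cdot4^{i-1}$ pairs $(R,P)$. For each, the conjugated string is uniform, up to sign, among the $4^\ell-1$ nonidentity strings. The ratio of these two numbers is at most $4^{i-\ell}$. A string $R'$ of weight $w$ has $\norm{\omega[R']}_1\le g^w$. Hence
\begin{equation}\label{eq:end}
 \ee g_i\le4^{i-\ell}\bigl((1+3g)^\ell-1\bigr).
\end{equation}

We need a second bound when $g$ is not small. Suppose $x_i\coloneqq\ell(1+H)-2i>0$, and note that $x_i\le2\ell$. Let $(\lambda,e)$ and $(\kappa,f)$ run over product eigenbases of $\omega$ and $\sigma\coloneqq I\otimes\psi_Y^{\otimes\ell}$. Under the Nussbaum--Szko\l a probabilities $\lambda|\langle e|f\rangle|^2$~\cite{NS}, the variable $\mathcal L\coloneqq\log(\kappa/\lambda)$ is a sum of $\ell$ independent copies of a variable $\mathcal L_1$ with mean $H\in[-1,1]$.

We have $\ee2^{\mathcal L_1}\le\Tr[I\otimes\psi_Y]=2$. Since $\psi_{AY}\le2I\otimes\psi_Y$, we also have $\ee2^{-\mathcal L_1}=\Tr[\psi_{AY}^2\psi_Y^{-1}]\le2$. Taylor's theorem therefore gives $\ee2^{-s(\mathcal L_1-H)}\le2^{c_1s^2}$ for $0\le s\le\frac12$, with a universal $c_1\ge1$. Put $u\coloneqq\ell H-x_i/2$. Markov's inequality with $s=x_i/(4c_1\ell)$ yields
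\begin{equation}\label{eq:chernoff}
 \Pr\{\mathcal L<u\}\le2^{-x_i^2/(16c_1\ell)}.
\end{equation}

Split $\omega=\omega'+\omega''$, where $\omega'$ is the sum of the terms $\lambda\ket e\langle e|f\rangle\bra f$ with $0<\lambda\le2^{-u}\kappa$. Factoring $\omega^{1/2}$ out of $\omega''$ and applying Cauchy--Schwarz gives $\norm{\omega''}_1\le\Pr\{\mathcal L<u\}^{1/2}$. The map $T_{i,P}$ does not increase the trace norm.

For the other part, $\xi\coloneqq\omega'\sigma^{-1/2}$ satisfies $\norm\xi_2^2\le2^{-u}$. Cauchy--Schwarz and \eqref{eq:expansion} give
\begin{equation}
 \norm{T_{i,P}(\omega')}_1^2\le2^{i-1}\norm{T_{i,P}(\xi)}_2^2
 =\sum_R\norm{\xi\bigl[G^\dagger(R\otimes P\otimes I)G\bigr]}_2^2.
\end{equation}
The sum of $\norm{\xi[R']}_2^2$ over all strings $R'$ is $2^\ell\norm\xi_2^2$. Consequently,
\begin{equation}
 \ee\sum_P\norm{T_{i,P}(\omega')}_1^2\le4^{i-\ell}2^{\ell-u}=2^{-x_i/2}.
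\end{equation}
With \eqref{eq:chernoff}, this proves $\ee g_i\le2\cdot2^{-c_2x_i^2/\ell}$ for a universal $c_2>0$.

Both bounds also apply to the third part in \eqref{eq:child}, with $i$ replaced by $\ell+1-i$, $g$ by $g(A|Z)$, and $H$ by $-H$. This replaces $x_i$ by $-x_i-2$. By Jensen's inequality,
\begin{equation}\label{eq:middle}
 \ee\sum_i\Theta(\psi^{(i)})\le\sum_i\Bigl(2\cdot2^{-c_2[|x_i|-2]_+^2/\ell}\Bigr)^a\le C_a\sqrt\ell,
\end{equation}
where $C_a$ depends only on $a$.

If both correlations of $\psi$ are at least $1/\ell$, then \eqref{eq:middle} is at most $C_a\ell^{1/2+a}\Theta(\psi)$. Otherwise assume by symmetry that $g<1/\ell$ is the smaller one. Then \eqref{eq:end} gives $\ee g_i\le20\ell g\,4^{i-\ell}$. The expected sum is thus at most $C_a\ell^a\Theta(\psi)$, after enlarging $C_a$. Choose $\ell$ with $\ell^a\ge C_a$.
\end{proof}

\subsection{Petz recovery for the descendants}
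\begin{definition}[Tree operator]\label{def:tree}
Consider a binary tree of height at most $h$ whose leaves carry registers of dimension at most $d$. Give each vertex $v$ a list of at most $D$ operators $X^v_i$ on the registers below it, with $\norm{X_i^v}_2\le1$. At a vertex with children $v',v''$, require
\begin{equation}\label{eq:tree}
 X^v_i=\sum_{j,l}\gamma^v_{ijl}\,X^{v'}_j\otimes X^{v''}_l,\qquad|\gamma^v_{ijl}|\le1.
\end{equation}
A member of the list at the root is an $(h,D,d)$ \emph{tree operator}.
\end{definition}

\begin{theorem}[Petz recovery on a tree]\label{thm:tree}
For all $D,d$ there is a constant $c$ with the following property. For every $(h,D,d)$ tree operator $\Psi$ with $\norm\Psi_2=1$ and every $0<\eta\le\frac12$, a unitary circuit with at most $(2^h/\eta)^c$ gates satisfies \eqref{eq:polar}.
\end{theorem}

The proof is in Section~\ref{sec:tree}. To see that the theorem applies to our states, let $\Psi_r$ be the block of $\Psi$ with $A$-index $r\in\{0,1\}$. The blocks of a child are
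\begin{equation}
 \Psi^{(i)}_r=\sum_{\mathbf r\in\{0,1\}^\ell}\Gamma_{r,\mathbf r}\otimes\Psi_{r_1}\otimes\cdots\otimes\Psi_{r_\ell},
 \qquad\Gamma_{r,\mathbf r}\coloneqq\sum_{y,z}\bra{y,r,z}G\ket{\mathbf r}\,\ket y\bra z,
\end{equation}
where $y$ has $i-1$ bits and $z$ has $\ell-i$ bits. Every factor has Hilbert--Schmidt norm at most one, as does $\Psi_r^{(i)}$. Attaching the factors one at a time takes $\ell$ steps of the form \eqref{eq:tree}, with lists of length at most $2^{\ell+1}$. One last step forms $\sum_r\Psi_r\otimes\ket0\bra r$.

A $j$th-generation descendant of a fixed state therefore has a tree operator with $h=\ell j+1$ and with $D,d$ independent of $j$. If $\ell^j\le n$ and $1/\eta$ is polynomial in $n$, its decoder has size polynomial in $n$.

\subsection{Decomposition of a block}
Our protocols repeatedly move a register by acting only on the system with which it is entangled. This is the repackaging of ebits familiar from proofs of state redistribution~\cite{Oppenheim}.

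\begin{definition}[Exchange]
A register $L$ of a pure state $\ket\zeta$ is \emph{exchangeable from} a disjoint system $Y$ if a polynomial-size unitary circuit $U$ on $Y$, $K$, and ancillas satisfies
\begin{equation}
 \norm{(U-\mathrm{SWAP}_{LK'})\,\ket\zeta\ket\Phi_{KK'}\ket0}\le2\varepsilon_0,\qquad|K|=|K'|=|L|.
\end{equation}
For a mixed state, we apply the definition to a purification.
\end{definition}
After an ideal exchange, $K'$ plays the former role of $L$, and the old $L$ is maximally entangled with $K$. The circuit touches neither $L$ nor $K'$, so these may be held anywhere.

From now on, set $a\coloneqq\alpha/24$, take $\ell$ from Lemma~\ref{lem:kernel}, and put
\begin{equation}
 \Delta\coloneqq n^{\alpha/2}\sqrt{nt}.
\end{equation}

\begin{proposition}[Block decomposition]\label{prop:block}
Fix states $\rho_{AB}$ and $\rho'_{AC}$. Let $n$ be large, let $1\le t\le n$, and let $N\le n$ be a power of $\ell$. There are a polynomial-size Clifford circuit that splits $A^N$ into registers $L_1S_1\cdots L_pS_p$, with $p\le bN$, and sets $\cB,\cC\subseteq\{1,\dots,p\}$ such that:
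\begin{enumerate}
\item[(i)] $\sum_x|S_x|\le\Delta$.
\item[(ii)] In $\rho^{\otimes N}$, each $L_x$ with $x\in\cB$ is exchangeable from $B^N$, $S_x$, and the registers of smaller index. In $\rho'^{\otimes N}$, each $L_x$ with $x\in\cC$ is exchangeable from $C^N$, $S_x$, and the registers of larger index.
\item[(iii)] Writing $L_{\mathcal X}$ for the union of the $L_x$ with $x\in\mathcal X$,
\begin{equation}\label{eq:counts}
 |L_\cB|=\tfrac N2\bigl[b-H(A|B)_\rho\bigr]+O(\Delta),\qquad
 |L_\cC|=\tfrac N2\bigl[b-H(A|C)_{\rho'}\bigr]+O(\Delta).
\end{equation}
\item[(iv)] If $\rho$ and $\rho'$ are marginals of one state on $ABC$, then $\cB\cap\cC=\emptyset$. If $\rho'$ is pure and $\rho'_A=\rho_A$, then $L_x$ is empty for every $x\notin\cB\cup\cC$.
\end{enumerate}
\end{proposition}
\begin{proof}
Set $\delta\coloneqq n^{-9}$, and let $j_*$ be the largest integer with $\ell^{j_*}\le\max\{1,N/t\}$.

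\emph{The trees.}
Take $b$ complete $\ell$-ary trees of depth $j_*$, one for each qubit of $A$. Give their internal nodes independent uniformly random Clifford kernels. Each node $x$ carries a forward state $\psi_x$ and a backward state $\psi'_x$.

At the $i$th root, $\psi_x$ is a purification of $\rho$. Its distinguished qubit is the $i$th qubit of $A$, its part $Y$ consists of $B$ and the earlier qubits, and $Z$ is everything else. Descendants are defined by \eqref{eq:child}. The state $\psi'_x$ is built from $\rho'$ with the same kernels, except that $Y$ contains $C$ and always receives the later qubits. Reversing the order of the outputs preserves the uniform distribution on Clifford unitaries, so Lemma~\ref{lem:kernel} applies to both families.

Call $x$ \emph{settled} if $\Theta(\psi_x)\le\delta^a$ and $\Theta(\psi_x')\le\delta^a$. By the lemma and Markov's inequality, the expected number of unsettled nodes at depth $j$ is at most $2b\,\delta^{-a}\ell^{j(1/2+2a)}$. Fix kernels for which the total number of unsettled nodes is at most its expectation. Delete all descendants of settled nodes.

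Every remaining leaf is a root or has an unsettled parent. Since $\ell^{j_*}\le n/t$, the number of leaves is
\begin{equation}\label{eq:leaves}
 p=O\bigl(n^{11a}\sqrt{n/t}\bigr).
\end{equation}
Number the leaves in lexicographic order.

\emph{The circuit.}
The $i$th root receives the $N$ copies of the $i$th qubit of $A$. An internal node divides its qubits into groups of $\ell$, applies its kernel to each group, and passes all $i$th outputs to its $i$th child. A leaf $x$ of depth $j$ thus receives $M_x=N/\ell^j\ge1$ qubits.

At a settled leaf, apply the circuit $W$ of Lemma~\ref{lem:RS} to obtain $L_xS_x$. An unsettled leaf has depth $j_*$ and fewer than $\ell t$ qubits, all of which we put in $S_x$. In both cases $|S_x|=O(t\log n)$. Together with \eqref{eq:leaves} and $12a=\alpha/2$, this proves (i).

Let $\cB$ consist of the settled leaves with $g(A|Z)\le\delta$ in $\psi_x$. Define $\cC$ in the same way from $\psi'_x$.

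\emph{Exchange.}
Let $x\in\cB$. Consider a kernel that is not on the path to $x$, or an outer circuit at another leaf. It acts either entirely on qubits that end at leaves before $x$, or entirely on qubits that end at leaves after $x$. The decoder undoes the circuits of the first kind. Those of the second kind commute with its operations and can be ignored. What remains is $W$ applied to $\psi_x^{\otimes M_x}$, and the decoder holds every copy of $Y$.

Apply Theorem~\ref{thm:tree} with $\eta=n^{-5}$ to each copy. By Lemma~\ref{lem:petz}, each copy becomes $\ket\Phi\ket\chi+\ket e$ with $\norm{\ket e}\le n^{-4}$. Expand the tensor power. By \eqref{eq:tail}, the terms with more than $t$ factors $\ket e$ have total norm at most $\varepsilon_0$. The other terms are linear combinations of vectors $(P\otimes I)\ket\Phi^{\otimes M_x}\otimes\ket{\chi_P}$, where $P$ is a Pauli string of weight at most $t$.

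The decoder applies the complex conjugate $\overline W$ to its halves of the pairs. The first factor of each such vector becomes
\begin{equation}
 (P_L\otimes I)\ket\Phi_{L_x\widehat L}\otimes(P_S\otimes I)\ket\Phi_{S_x\widehat S}.
\end{equation}
Holding both $S_x$ and $\widehat S$, the decoder reads $P_S$ coherently in the Bell basis, computes $P_L$, and applies $\overline{P_L}$ to $\widehat L$.

The whole unitary $V$ just described therefore produces a vector within $\varepsilon_0$ of one of the form $\ket\Phi_{L_x\widehat L}\ket{\chi'}$. On $\ket\Phi_{L_x\widehat L}\ket\Phi_{KK'}$, swapping $\widehat L$ with $K$ has the same effect as swapping $L_x$ with $K'$. The latter swap commutes with $V$. Hence $U=V^\dagger\,\mathrm{SWAP}_{\widehat LK}\,V$ is an exchange with error at most $2\varepsilon_0$. The argument for $\cC$ is the mirror image, which proves (ii).

\emph{Counting.}
Let $H_x$ and $H'_x$ denote $H(A|Y)$ in $\psi_x$ and $\psi'_x$. By the chain rule, the values at the children of a node sum to $\ell$ times the value at the node. Summing over leaves gives $\sum_xM_xH_x=NH(A|B)$.

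By Lemma~\ref{lem:petz}, a settled leaf has $H_x=-1+O(\sqrt\delta)$ if it lies in $\cB$, and $H_x=1-O(\sqrt\delta)$ otherwise. Always $|H_x|\le1$. Using (i), we find $NH(A|B)=bN-2|L_\cB|+O(\Delta)$. The same reasoning applies to $\cC$, proving (iii).

In the first case of (iv), the two systems $Y$ are disjoint parts of one state. Weak monotonicity gives $H_x+H_x'\ge0$, so the two values cannot both be near $-1$. In the second case, let $F$ denote the earlier qubits contained in the forward system $Y$. Purity gives $H'_x=-H(A|F)$, and strong subadditivity gives $H_x\le H(A|F)$. The two values cannot both be near $1$, so every settled leaf lies in $\cB\cup\cC$.
\end{proof}

\subsection{Completing the theorem}
A few qubits must be sent by other means. The following lemma is proved in Appendix~\ref{app:seed}.

\begin{lemma}[Low-rate code]\label{lem:seed}
Suppose $\Ic>0$ in setting (a) or (b), or $I(A;B)>0$ in setting (c). The operations of that setting allow Alice to send $r\le n$ qubits to Bob with diamond-norm error $O(\varepsilon_0)$, using $(r+t)\poly(\log n)$ copies or channel uses and polynomially many gates. In setting (c), it takes $O(1)$ ebits per channel use.
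\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We describe the protocols with ideal exchanges and ideal uses of Lemma~\ref{lem:seed}. Each contains $O(n)$ such steps. Replacing them one at a time by their implementations changes the output by $O(n\varepsilon_0)\le2^{-t}$ in trace distance, which bounds the infidelity. Nothing is ever sent from Bob to Alice, so all of her operations can be performed before his.

\emph{Part (d).}
Apply Proposition~\ref{prop:block} to $\psi_{AB}$ and $\psi_{AC}$. Alice applies the Clifford circuit, and the parties treat $x=1,\dots,p$ in order. Before step $x$, Bob holds the registers of smaller index and Alice holds the others.
\begin{itemize}
\item If $x\in\cB$, Alice sends $S_x$. Bob prepares $\Phi_{KK'}$ locally and performs the exchange. He now holds the new $L_x$, and the parties have gained $|L_x|$ ebits.
\item If $x\in\cC$, Alice performs the exchange with shared ebits whose half $K'$ belongs to Bob. She then sends $S_x$.
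\item Otherwise Alice sends $L_xS_x$.
\end{itemize}
The cases are disjoint by (iv). Finally, Bob inverts the Clifford circuit. By \eqref{eq:counts}, the number of qubits sent and the net number of ebits consumed are
\begin{align}
 bN-|L_\cB|-|L_\cC|&=\tfrac N2\bigl[H(A|B)+H(A|C)\bigr]+O(\Delta)=\tfrac N2I(A;R|B)+O(\Delta),\\
 |L_\cC|-|L_\cB|&=\tfrac N2\bigl[I(A;C)-I(A;B)\bigr]+O(\Delta).
\end{align}
At most $bN$ ebits are needed initially. The base-$\ell$ expansion of $n$ divides the copies into $O(\log n)$ such blocks, and $O(\Delta\log n)\le n^\alpha\sqrt{nt}$ for large $n$.

\emph{One channel block.}
Apply the proposition to $\rho_{AB}$ and $\rho'=\phi_{AA'}$, with $C=A'$. Alice prepares $\phi^{\otimes N}$ and applies the Clifford circuit. She performs the exchanges for $x\in\cC$ in increasing order, so that she still holds the later registers at each step. If $x\in\cC\setminus\cB$, she uses shared ebits, and $L_x$ passes to Bob. If $x\in\cC\cap\cB$, she takes $K$ to be qubits that she wishes to transmit, and $L_x$ passes to their reference $K'$. She then sends $A'^N$ through the channel and sends all the $S_x$ by Lemma~\ref{lem:seed}.

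The joint state is now the Clifford image of $\rho^{\otimes N}$, and by (iv) Bob holds every $L_x$ with $x\notin\cB$. He performs the exchanges for $x\in\cB$ in increasing order, using local pairs. Each exchange gives him the register needed for later steps. It also leaves his $K$ maximally entangled with the previous holder of $L_x$. That holder is the reference if $x\in\cC$, and Alice otherwise.

Let $E$ be the environment of the channel. The block needs at most $bN$ initial ebits. Since $|L_{\cB\cup\cC}|\ge bN-\Delta$ and $H(A|A')=-H(A)$, the number of qubits transmitted and the net number of ebits consumed are
\begin{equation}\label{eq:father}
 q_N=|L_{\cB\cap\cC}|=\tfrac N2I(A;B)+O(\Delta),\qquad
 e_N=|L_\cC|-|L_\cB|=\tfrac N2I(A;E)+O(\Delta).
\end{equation}
These are the rates of the father protocol~\cite{DHW}, and $q_N-e_N=N\Ic+O(\Delta)$.

In the remaining parts we may assume that the claimed lower bound on $\log m$ is positive, since otherwise $m=1$ suffices. Then Lemma~\ref{lem:seed} applies and $\Delta\le bn^{1-\alpha/2}$. We will use that lemma $O(\log n)$ times, on $O(\Delta)$ qubits each time. Since $t\le\Delta$, it is enough to reserve $\Delta\poly(\log n)$ of the copies or uses for this purpose. Let $n'$ be the number left.

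\emph{Part (c).}
Divide the $n'$ uses into $O(\log n)$ blocks by the base-$\ell$ expansion, and apply \eqref{eq:father}.

\emph{Part (b).}
If $I(A;E)=0$, the channel is exactly correctable on the support of $\phi_{A'}$~\cite{SN}. The dimension $r$ of this support satisfies $\log r\ge\Ic$. A reversible change of base then transmits $\lfloor n\log r\rfloor$ qubits without error.

Otherwise put $c_0\coloneqq\min\{I(A;E)/4,\Ic/2\}>0$ and $K_0\coloneqq\lceil2b\ell/c_0\rceil$. Choose a power $N_0$ of $\ell$, of order $\Delta$, such that $e_N\ge c_0N$ and $q_N-e_N\ge c_0N$ for all block sizes $N\ge N_0$. Alice may use any of the $q_N$ qubits of a block to distribute ebits. Hence a block can change the shared stock of ebits by any integer $s$ with $|s|\le c_0N$, while carrying $q_N-e_N-s$ data qubits.

Use $K_0$ blocks of each size $N_0,\ell N_0,\dots,N_1$ in increasing order, followed by $K_0$ blocks of each size in decreasing order. Take $N_1$ as large as the $n'$ uses allow. Fewer than $2K_0\ell N_1$ uses remain. Divide them into $O(\log n)$ further blocks of these sizes, leaving fewer than $N_0$ unused, and add each to the increasing stage of its size.

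Create an initial stock of $bN_0$ ebits by Lemma~\ref{lem:seed}. During the increasing stage of size $N$, raise the stock from $bN$ to $b\ell N$. During the decreasing stage of size $N$, lower it from $b\ell N$ to $bN$. Every block then finds the ebits that it needs, and the changes $s$ sum to zero. The number of data qubits is
\begin{equation}
 \sum_{\text{blocks}}(q_N-e_N)\ge n\Ic-\Delta\poly(\log n),
\end{equation}
which implies \eqref{eq:main} for large $n$.

\emph{Part (a).}
Use the block protocol of (d), with $C$ trivial and $R$ purifying $\rho_{AB}$, and teleport every qubit that it sends. A block consumes $bN-|L_\cB|$ ebits and produces $|L_\cB|$. Its net gain is $N\Ic+O(\Delta)$. Use the schedule and initial stock of (b), now with $c_0=\Ic/2$ and with $N_0$ chosen so that every block gains at least $c_0N$. The stock only grows, and it is at least $b\ell N$ after the first $K_0$ blocks of size $N$. The final stock has at least $n\Ic-\Delta\poly(\log n)$ ebits.
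\end{proof}

\section{Implementing Petz recovery on a tree}\label{sec:tree}
We now prove Theorem~\ref{thm:tree}. The singular values of a tree operator can be exponentially small and spread over many scales. We attach to the input a quantum label $Q$ such that $2^{-Q}$ roughly bounds the relevant singular value. The label is adjusted by bounded amounts at each vertex, and the operator itself is represented exactly throughout. High accuracy is needed only once, at the root. In this section, constants depend only on $D$ and $d$.

\subsection{Rational expressions}
Call a matrix \emph{$s$-explicit} if it acts between registers of at most $s$ qubits, has at most $s$ nonzero entries in each row and column, and Boolean circuits of size $\poly(s,p)$ compute their positions and their values to $p$ bits. An \emph{expression} is a formula built from such matrices, called atoms, by sums, products, and inverses. With $\langle X\rangle\coloneqq\max\{1,\norm X\}$, define its weight by $w(X)=1+\norm X$ for an atom and
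\begin{equation}\label{eq:weight}
\begin{gathered}
 w(X_1+X_2)=w(X_1)+w(X_2),\qquad w(X^{-1})=3\langle X^{-1}\rangle w(X),\\
 w(X_1X_2)=\langle X_2\rangle w(X_1)+\langle X_1\rangle w(X_2).
\end{gathered}
\end{equation}
Adjoints and tensor products with identities can be moved onto the atoms without changing the weight.

\begin{lemma}[From expressions to circuits]\label{lem:expression}
Let a square matrix $T$ with $\norm T\le1$ be given by an expression of weight $w$ in $s$-explicit atoms. There is a unitary circuit $U$ of size $\poly(w,s,1/\eta)$ with $\norm{\bra0U\ket0-T}\le\eta$.
\end{lemma}
The proof is in Appendix~\ref{app:expression}. The point of \eqref{eq:weight} is that a bounded number of operations on matrices of bounded norm increases the weight by only a constant factor.

\subsection{Labels and tensor products}
A \emph{label} is an integer-valued diagonal operator $Q$, with spectral projectors $P_q$. Every label below is a fixed integer $k$ times the sum of $\sigma_z$ over a set of ancilla qubits. For an operator $X$ on a labeled register, define
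\begin{equation}
 \nabla X\coloneqq X+\mathrm i[Q,X],\qquad
 C_q(X)\coloneqq2^q(\nabla X)P_q=2^q\bigl(1+\mathrm i(Q-q)\bigr)XP_q.
\end{equation}
We represent $X$ by the column $\sC(X)\coloneqq\sum_q\ket q\otimes C_q(X)$, whose first register holds an integer in the range of the labels. The operator $\sC(X)^\dagger\sC(X)=\sum_qC_q^\dagger C_q$ commutes with $Q$. We track two norms:
\begin{equation}
 \mu(X)\coloneqq\norm{\sC(X)}=\max_q\norm{C_q(X)},\qquad
 \nu(X)\coloneqq\sum_q4^{-q}\norm{C_q(X)}_1.
\end{equation}
Informally, a bound on $\mu$ prevents labels from being too large, and a bound on $\nu$ prevents them from often being too small.

The rescaled operator $X^{\rm r}\coloneqq X2^Q$ is recovered from the column by
\begin{equation}\label{eq:row}
 X^{\rm r}=\Bigl(\sum_q\bra q\otimes\bigl(1+\mathrm i(Q-q)\bigr)^{-1}\Bigr)\sC(X).
\end{equation}
The first factor has norm at most $2$, because $\sum_{j\in\mathbb Z}(1+j^2)^{-1}<4$. Also $\norm{X^{\rm r}P_q}_1\le\norm{C_q(X)}_1$.

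Give a tensor product of labeled registers the label $Q_1+Q_2$. The identity
\[
 \nabla(X_1\otimes X_2)=\nabla X_1\otimes X_2+X_1\otimes\nabla X_2-X_1\otimes X_2
\]
yields, with identity factors suppressed,
\begin{equation}\label{eq:product}
 \sC(X_1\otimes X_2)=X_2^{\rm r}\,\mathrm{Add}_2\,\sC(X_1)+X_1^{\rm r}\,\mathrm{Add}_1\,\sC(X_2)-X_1^{\rm r}X_2^{\rm r}\,\mathrm{Copy}.
\end{equation}
Here $\mathrm{Add}_j$ adds $Q_j$ to the integer register, and $\mathrm{Copy}=\sum_q\ket q\otimes P_q$ records the total label. These are contractions. Expanding $P_q=\sum_{q_1+q_2=q}P_{q_1}\otimes P_{q_2}$ for the second estimate, we obtain
\begin{equation}\label{eq:product-bounds}
 \mu(X_1\otimes X_2)\le8\mu(X_1)\mu(X_2),\qquad\nu(X_1\otimes X_2)\le3\nu(X_1)\nu(X_2).
\end{equation}

\subsection{Adjusting the label}
Iterating \eqref{eq:product-bounds} would make the norms grow doubly exponentially in the height. The next lemma restores them at a bounded cost.

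\begin{lemma}[Relabeling]\label{lem:relabel}
Let $k$ be a sufficiently large integer, depending only on $D$. Let $X_1,\dots,X_D$ be Hermitian with $\norm{X_i}_2\le1$, $\mu(X_i)\le\mu_0$, and $\nu(X_i)\le\nu_0$, where $\mu_0\ge1$. There is an isometry $J$ that appends one qubit such that, for the label $Q'\coloneqq Q+k\sigma_z$,
\begin{equation}\label{eq:relabel}
 \mu(JX_iJ^\dagger)\le2^{-k/2}\mu_0,\qquad\nu(JX_iJ^\dagger)\le2^{-k/2}\nu_0+2^{4k}.
\end{equation}
If the $\sC(X_i)$ have expressions of weight at most $w$, then $J$ and the new columns have expressions of weight at most $Cw$, where $C$ depends only on $k$, $D$, and $\mu_0$.
\end{lemma}
\begin{proof}
We first bound $\norm{\nabla X}_2$ for $X=X_i$. We have
\begin{equation}
 \norm{\nabla X}_2^2=\sum_{q,j}(1+j^2)\norm{P_{q+j}XP_q}_2^2.
\end{equation}
The terms with $|j|\le4k$ contribute at most $1+16k^2$. For $j>4k$, the block $F=P_{q+j}XP_q$ satisfies
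\begin{equation}
 \sqrt{1+j^2}\,\norm F_1\le2^{-q}\norm{C_q(X)}_1,\qquad\sqrt{1+j^2}\,\norm F\le2^{-q-j}\mu_0.
\end{equation}
The second inequality uses Hermiticity, in the form $F^\dagger=P_qXP_{q+j}$. Now use $\norm F_2^2\le\norm F\norm F_1$ and sum. Negative $j$ contribute the same amount, so
\begin{equation}\label{eq:gradient}
 \norm{\nabla X}_2^2\le1+16k^2+2^{1-4k}\mu_0\nu_0.
\end{equation}

Put $\tau\coloneqq4^{-k}\mu_0$ and define
\begin{equation}\label{eq:J}
 \sS\coloneqq\sum_i\sC(X_i)^\dagger\sC(X_i),\qquad
 J_+\coloneqq(1+\mathrm i\sS/\tau^2)^{-1},\qquad J_-\coloneqq1-J_+.
\end{equation}
Let $J\coloneqq\sum_\pm J_\pm\otimes\ket{e_\pm}$, where $e_\pm$ is the eigenvector of $\sigma_z$ with eigenvalue $\pm1$. The operators $J_\pm$ commute with $Q$. Scalar calculations give
\begin{equation}\label{eq:scalar}
 |J_+|^2+|J_-|^2=1,\qquad\sS^{1/2}|J_+|\le\tau,\qquad\sS^{1/2}|J_-|\le\sS/\tau.
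\end{equation}
In particular, $J$ is an isometry.

The spectral projectors of $Q'$ are $\sum_\pm P_{q\mp k}\otimes\ket{e_\pm}\bra{e_\pm}$. Therefore
\begin{equation}\label{eq:new-column}
 C_q(JXJ^\dagger)=\sum_\pm2^{\pm k}\,
 \frac{1+\mathrm i(Q'-q)}{1+\mathrm i(Q-q\pm k)}\;J\,C_{q\mp k}(X)\,\bigl(J_\pm^\dagger\otimes\bra{e_\pm}\bigr).
\end{equation}
The displayed fraction is a diagonal operator of norm at most $1+2k$. Equations \eqref{eq:J} and \eqref{eq:new-column}, with a shift of the integer register, give the required expressions. Every intermediate norm is bounded in terms of $k$, $D$, and $\mu_0$.

Since $C_q(X)^\dagger C_q(X)\le\sS P_q$, the inequalities in \eqref{eq:scalar} imply
\begin{equation}
 \norm{C_q(X)J_+^\dagger}\le\tau,\qquad\norm{C_q(X)J_-^\dagger}_1\le\tau^{-1}\Tr[\sS P_q].
\end{equation}
Moreover, $\sum_q4^{-q}\Tr[\sS P_q]=\sum_i\norm{\nabla X_i}_2^2$. Inserting these bounds in \eqref{eq:new-column}, and then using \eqref{eq:gradient}, gives
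\begin{align}
 \mu(JXJ^\dagger)&\le(1+2k)\bigl(2^k\tau+2^{-k}\mu_0\bigr)=2(1+2k)2^{-k}\mu_0,\\
 \nu(JXJ^\dagger)&\le(1+2k)\Bigl(2^{-k}\nu_0+\frac{2^k}\tau\sum_i\norm{\nabla X_i}_2^2\Bigr)\\
 &\le(1+2k)\bigl((1+2D)2^{-k}\nu_0+8^kD(1+16k^2)\bigr).
\end{align}
For large $k$, these imply \eqref{eq:relabel}.
\end{proof}

\subsection{Completing the circuit}
\begin{proof}[Proof of Theorem~\ref{thm:tree}]
\emph{Reduction to Hermitian lists.}
Replace each listed operator by its real and imaginary parts. This doubles $D$ and preserves Definition~\ref{def:tree}, now with real coefficients. One further vertex, with a leaf list $\{\sigma_x/\sqrt2,\sigma_y/\sqrt2\}$, produces the Hermitian tree operator
\begin{equation}\label{eq:dilation}
 X\coloneqq\tfrac1{\sqrt2}\bigl(\ket0\bra1\otimes\Psi+\ket1\bra0\otimes\Psi^\dagger\bigr).
\end{equation}
We keep the name $D$ for the enlarged list length.

\emph{Labeling the tree.}
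Fix a large constant $k$. We construct at each vertex an isometry $J^v$ into a labeled register such that every $J^vX_i^vJ^{v\dagger}$ satisfies
\begin{equation}\label{eq:invariant}
 \mu\le1,\qquad\nu\le\nu_*\coloneqq2^{4k+1}.
\end{equation}
At a leaf, take $J^v=I$ and $Q=0$. Then $\mu\le1$ and $\nu\le\sqrt d\le\nu_*$.

At an internal vertex, start with $J^{v'}\otimes J^{v''}$. By \eqref{eq:tree} and \eqref{eq:product-bounds}, the conjugated operators have $\mu\le8D^2$ and $\nu\le3D^2\nu_*^2\le2^{9k}$. They are Hermitian, and their Hilbert--Schmidt norms are unchanged. Apply Lemma~\ref{lem:relabel} twelve times with $\mu_0=8D^2$. For large $k$, the result has
\begin{equation}
 \mu\le8D^22^{-k/2}\le1,\qquad\nu\le2^{3k}+\frac{2^{4k}}{1-2^{-k/2}}\le\nu_*.
\end{equation}
This proves \eqref{eq:invariant}.

By \eqref{eq:row}, \eqref{eq:product}, and the lemma, passing to a parent multiplies the weights of the isometries and columns by at most a constant. At the root we obtain an isometry $J$ and an operator $\widehat X=JXJ^\dagger$ for which $J$ and $\sC(\widehat X)$ have weight $2^{O(h+1)}$. The label satisfies $\norm Q\le\Lambda=O(2^h)$. The atoms are leaf matrices, arithmetic operations on labels, diagonal multipliers, and rows such as the one in \eqref{eq:row}. All are $O(2^h)$-explicit.

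\emph{Regularizing the sign.}
For $0<\theta<1$, append one qubit and put
\begin{equation}
 \widetilde X\coloneqq\widehat X\otimes\sigma_z+\theta\,2^{-Q}\otimes\sigma_x,\qquad
 T\coloneqq(J^\dagger\otimes\bra0)\,\sgn(\widetilde X)\,(J\otimes\ket0).
\end{equation}
We claim that
\begin{equation}\label{eq:sign-error}
 \norm{TX-|X|}_2\le10\epsilon,\qquad\epsilon\coloneqq\sqrt{2\theta\nu_*}.
\end{equation}
The added term need not be small in Hilbert--Schmidt norm, but most of it lies where $\widehat X$ nearly vanishes. Let $\Pi_q\le P_q$ project onto the eigenvalues of $|C_q(\widehat X)|$ that exceed $\theta$, and let $\Pi\coloneqq\sum_q\Pi_q$. Then $\Pi$ commutes with $Q$, and
\begin{equation}
 \norm{\Pi\,2^{-Q}}_2^2\le\nu_*/\theta,\qquad
 \norm{\widehat X(1-\Pi)}_2^2\le\sum_q4^{-q}\norm{C_q(\widehat X)(1-\Pi)}_2^2\le\theta\nu_*.
\end{equation}
Thus $\Pi\widehat X\Pi\otimes\sigma_z$ is within $2\epsilon$ of $\widehat X\otimes\sigma_z$ in Hilbert--Schmidt norm. Likewise, the block-diagonal operator
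\begin{equation}
 X_0\coloneqq\Pi\widehat X\Pi\otimes\sigma_z+\theta(1-\Pi)2^{-Q}\otimes\sigma_x
\end{equation}
is within $3\epsilon$ of $\widetilde X$.

On Hermitian operators, the absolute value is $1$-Lipschitz in this norm, as one sees by expanding in the two eigenbases. Since $\sgn(\widetilde X)\widetilde X=|\widetilde X|$, we get $\|\sgn(\widetilde X)X_0-|X_0|\|_2\le6\epsilon$. Multiply on the right by $\Pi$, and then replace $\Pi\widehat X\Pi$ by $\widehat X$ in both terms. This gives
\begin{equation}
 \norm{\sgn(\widetilde X)(\widehat X\otimes\sigma_z)-|\widehat X|\otimes I}_2\le10\epsilon.
\end{equation}
Compression by $J\otimes\ket0$ proves \eqref{eq:sign-error}.

\emph{An expression for the sign.}
Let $X^{\rm s}\coloneqq2^{Q/2}\widehat X2^{Q/2}$. Define $f(j)=2^{j/2}/(1+\mathrm ij)$ for $j<0$, $f(0)=\frac12$, and $f(j)=0$ for $j>0$. Comparing blocks shows that
\begin{equation}
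 X^{\rm s}=F+F^\dagger,\qquad F\coloneqq\Bigl(\sum_q\bra q\otimes f(Q-q)\Bigr)\sC(\widehat X).
\end{equation}
Hence $X^{\rm s}$ has norm at most $2$ and weight $2^{O(h+1)}$. The square of $X^{\rm s}\otimes\sigma_z+\theta\sigma_x$ is $(X^{\rm s})^2+\theta^2$. The eigenvalues of $\widetilde X$ therefore have moduli in $[\theta2^{-\Lambda},3\cdot2^\Lambda]$.

For $z>0$, let $E_\pm\coloneqq\min\{1,(z2^{-Q})^{\pm1/2}\}$. Then
\begin{equation}\label{eq:resolvent}
 (1+\mathrm iz\widetilde X)^{-1}=E_-\mathsf N^{-1}E_-,\qquad
 \mathsf N\coloneqq E_-^2+\mathrm iE_+\bigl(X^{\rm s}\otimes\sigma_z+\theta\sigma_x\bigr)E_+.
\end{equation}
Since $\sigma_x\sigma_z$ is anti-Hermitian, the Hermitian part of $(1-\mathrm i\sigma_x)\mathsf N$ is $E_-^2+\theta E_+^2\ge\theta$. Thus $\norm{\mathsf N^{-1}}\le\sqrt2/\theta$ for every $z$, and \eqref{eq:resolvent} has weight $2^{O(h+1)}/\theta$.

For real $x\ne0$,
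\begin{equation}
 \sgn x=-\frac2\pi\int_{-\infty}^\infty\operatorname{Im}\frac1{1+\mathrm ie^ux}\,\mathrm du.
\end{equation}
The integrand equals $-\frac12\sgn(x)/\cosh(u+\ln|x|)$. It is $1$-Lipschitz in $u$ and decays exponentially. A Riemann sum with $\poly(\Lambda,1/\theta)$ terms therefore approximates the sign within $\theta$ on the spectrum of $\widetilde X$. Compress this sum by $J\otimes\ket0$ and divide by $1+\theta$. We obtain a contraction within $2\theta$ of $T$, given by an expression of weight $\poly(2^h,1/\theta)$.

By \eqref{eq:dilation} and \eqref{eq:sign-error}, the block $T'$ of this contraction from $\ket0$ to $\ket1$ satisfies $\norm{T'\Psi-|\Psi|}_2=O(\sqrt\theta)$. Apply Lemma~\ref{lem:expression} to $T'$ with accuracy $\theta$, obtaining $U$. The matrices $U(\Psi\otimes\ket0)$ and $|\Psi|\otimes\ket0$ have unit Hilbert--Schmidt norm, and their inner product is $1-O(\sqrt\theta)$. Their distance is therefore $O(\theta^{1/4})$. Taking $\theta$ to be a small constant multiple of $\eta^4$ proves the theorem.
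\end{proof}

\section{An example and quantitative scope}\label{sec:scope}
\subsection{A dephasing channel}
A standard converse argument, as in~\cite{TBR}, shows that the order $\sqrt{nt}$ in \eqref{eq:main} cannot be improved in general. Let a qubit channel apply $\sigma_z$ with probability $\frac14$, and use a maximally entangled input. Then $\rho=\frac34\Phi+\frac14\Phi^-$, where $\Phi^-$ is the phase-flipped ebit, and $\Ic=1-h_2(\frac14)$ in terms of the binary entropy.

Teleportation through $\rho$ simulates the channel, so it suffices to consider distillation. A protocol run on copies of the separable state $\frac12(\Phi+\Phi^-)$ has fidelity at most $1/m$. A protocol of infidelity $2^{-t}$ therefore gives a test on phase-error strings. It accepts the Bernoulli$(\frac14)$ distribution with probability at least $1-2^{-t}$, and the uniform distribution with probability at most $1/m$.

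For this parameter, Slud's inequality~\cite{Slud} bounds the binomial upper tail below by the corresponding Gaussian tail. Thus there is $c_1>0$ such that, for large $n$ and $3\le t\le n$, the strings of weight at least $n/4+c_1\sqrt{nt}$ have probability at least $2^{1-t}$. The test accepts at least $2^{-t}$ of this probability. On these strings, the likelihood ratio to the uniform distribution is at most $2^{n\Ic-c_1\sqrt{nt}}$. Hence
\begin{equation}
 \log m\le n\Ic-c_1\sqrt{nt}+t\le n\Ic-\tfrac12c_1\sqrt{nt}\qquad\text{for }3\le t\le c_1^2n/4.
\end{equation}
This holds with no restriction on circuit size. In this range, the loss in Theorem~\ref{thm:main}(a) and (b) is within a factor $O(n^\alpha)$ of the smallest possible loss.

\subsection{What the theorem does not assert}
The theorem does not recover the Gaussian coefficient in \eqref{eq:CW}, or even a loss of $O(\sqrt n)$ at fixed error. The degree of the polynomial supplied by the proof is large and grows as $\alpha$ decreases, whereas the classical codes of~\cite{GRY,WD} have quasilinear complexity.

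The statement concerns the existence of circuits. We do not give an efficient classical procedure for deciding which nodes are settled. The rates in (a) and (b) belong to a fixed state or input. They can be improved by applying the theorem to a fixed multi-letter resource, but we make no claim about the speed of convergence to a regularized capacity.

\section{Conclusion}\label{sec:conclusion}
\subsection{Summary}
For every fixed finite-dimensional resource, polynomial-size circuits approach the coherent information with a loss of at most $n^\alpha\sqrt{nt}$ at infidelity $2^{-t}$. The same overhead holds for entanglement-assisted communication and for state redistribution with borrowed ebits. All four protocols come from one decomposition of a block. Large Clifford kernels keep the number of leaves small, Petz recovery decodes each leaf to inverse-polynomial accuracy, and an outer code at each leaf supplies the final reliability.

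\subsection{Future directions}
It remains open whether the degree of the polynomial can be made independent of $\alpha$, and whether the codes can be constructed by an efficient classical algorithm. The borrowed ebits in state redistribution may also be avoidable. The sharpest question left by \eqref{eq:CW} is whether polynomial-size circuits can attain the Gaussian term itself.

\section*{AI assistance}
This manuscript was written by an AI system. Its proofs have not been externally reviewed or formally verified.

\appendix
\section{From rational expressions to circuits}\label{app:expression}
We use the standard representation of a rational formula by the inverse of one block matrix, as in~\cite{HW}, and keep track of its condition number.

\begin{proof}[Proof of Lemma~\ref{lem:expression}]
We show by induction that an expression $X$ of weight $w$ can be written as $X=\mathsf c\,\sL^{-1}\mathsf b$ with
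\begin{equation}\label{eq:pencil}
 \norm{\mathsf c\,\sL^{-1}}\le w,\qquad\norm{\sL^{-1}\mathsf b}\le w,\qquad\norm{\sL^{-1}}\le w^2.
\end{equation}
Here $\sL$ has at most $2w$ block rows and columns, and each block is, up to sign, zero, an identity, or an atom. The blocks of $\mathsf b$ and $\mathsf c$ are zero or identities.

For an atom, take
\begin{equation}
 \sL=\begin{pmatrix}I&0\\-X&I\end{pmatrix},\qquad\mathsf b=\begin{pmatrix}I\\0\end{pmatrix},\qquad\mathsf c=\begin{pmatrix}0&I\end{pmatrix}.
\end{equation}
For a sum, take $\sL_1\oplus\sL_2$, stack $\mathsf b_1$ and $\mathsf b_2$, and concatenate $\mathsf c_1$ and $\mathsf c_2$. In both cases \eqref{eq:pencil} is immediate.

For a product $X_1X_2$, take $\mathsf b=\binom0{\mathsf b_2}$, $\mathsf c=(\mathsf c_1\ \ 0)$, and
\begin{equation}
 \sL=\begin{pmatrix}\sL_1&-\mathsf b_1\mathsf c_2\\0&\sL_2\end{pmatrix},\qquad
 \sL^{-1}=\begin{pmatrix}\sL_1^{-1}&\sL_1^{-1}\mathsf b_1\mathsf c_2\sL_2^{-1}\\0&\sL_2^{-1}\end{pmatrix}.
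\end{equation}
The three norms in \eqref{eq:pencil} are at most $w_1+\norm{X_1}w_2$, $\norm{X_2}w_1+w_2$, and $(w_1+w_2)^2$.

For an inverse, use the Schur complement identity
\begin{equation}
 \begin{pmatrix}\sL&-\mathsf b\\\mathsf c&0\end{pmatrix}^{-1}
 =\begin{pmatrix}\sL^{-1}&0\\0&0\end{pmatrix}
 +\begin{pmatrix}\sL^{-1}\mathsf b\\I\end{pmatrix}X^{-1}\begin{pmatrix}-\mathsf c\,\sL^{-1}&I\end{pmatrix}.
\end{equation}
Its lower right block is $X^{-1}$. Its last block row and column have norm at most $2w\norm{X^{-1}}$, and its norm is at most $w^2+4w^2\norm{X^{-1}}$. This completes the induction.

For the given $T$, the matrices $\sL,\mathsf b,\mathsf c$ are $\poly(w,s)$-explicit, and $\sL$ has condition number $\poly(w)$. Extend $\sL$ by the identity so that it acts on qubits. We use three results of~\cite{GSLW}, where a block encoding of a matrix is a circuit having that matrix as its block $\bra0U\ket0$.
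\begin{itemize}
\item A sparse matrix with computable entries has an efficient block encoding after division by its sparsity and a bound on its entries.
\item If a block-encoded matrix has singular values at least $\kappa^{-1}$, then its inverse divided by $2\kappa$ can be block encoded with $\poly(\kappa,1/\eta)$ calls.
\item If $T/\kappa$ is block encoded and $\norm T\le1$, then $(1-\eta/2)T$ can be block encoded with $\poly(\kappa,1/\eta)$ calls.
\end{itemize}
Each step can be performed to any inverse-polynomial accuracy at polynomial cost. Applying them in turn to $T=\mathsf c\,\sL^{-1}\mathsf b$ proves the lemma.
\end{proof}

\section{The low-rate code}\label{app:seed}
\begin{proof}[Proof of Lemma~\ref{lem:seed}]
By the coding theorems in~\cite{Devetak,DW,BSST}, followed by teleportation in setting (a), a fixed number of copies or uses simulates a qubit channel as close to the identity as we wish. Fix such a simulation whose Stinespring isometry has the form
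\begin{equation}\label{eq:near-identity}
 I\otimes\ket e+F,\qquad\norm{\ket e}=1,\quad\norm F\le\eta,
\end{equation}
with $\eta\le1/200$. It is a circuit of constant size and, in setting (c), uses a constant number of ebits.

Encode one qubit in the five-qubit code, send each qubit through this channel, and correct coherently. In the expansion of the fifth tensor power of \eqref{eq:near-identity}, the terms with at most one factor $F$ are corrected to an operator $I\otimes\ket{e'}$. The other $26$ terms have total norm at most $26\eta^2$. Normalizing $\ket{e'}$ gives the form \eqref{eq:near-identity} with $52\eta^2$ in place of $\eta$. After $\log\log n+O(1)$ levels of concatenation we have $\eta\le n^{-5}$, at the cost of $\poly(\log n)$ copies or uses.

Now take the code of Lemma~\ref{lem:RS} with $M=r+O(t\log n)\le n^2$ and $|L|\ge r$. Encode by applying $W^\dagger$ with $S$ in the state $\ket0$, and send each qubit through the improved channel. Bob applies $W$, reads the bit-flip part of $P_S$, and corrects $P_L$. All terms with at most $t$ factors $F$ are corrected exactly. By \eqref{eq:tail}, the remaining terms have total norm at most $\varepsilon_0$. The overall isometry is thus within $2\varepsilon_0$ of an ideal one, which gives the diamond-norm bound.
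\end{proof}

\end{document}
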